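\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\DeclareMathOperator{\hull}{hull}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\In}{In}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IE}{\mathbb{E}}
\newcommand{\IP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tc}{T_{\mathrm{cw}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\algorithmicrequire}{\textbf{At the start of macro-round $s$:}}
\renewcommand{\algorithmicensure}{\textbf{In each round $t$ of the macro-round:}}

\title{The Cost of Dimension for Convex Combination Algorithms\\ in Large Dynamic Networks}
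\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a convex combination algorithm for asymptotic consensus, every agent moves in every round to a point in the convex hull of its current in-neighbors.
We determine, up to logarithmic factors, how the convergence time of such algorithms depends on the dimension~$d$.
Our setting is that of directed dynamic networks in which any $K\ge2$ consecutive communication graphs have a nonsplit product, and the worst case is taken over all numbers of agents.

For $d\le K$ and every precision $\eps\le 1/8$, we prove that every convex combination algorithm needs $\Omega\big(Kd\log(1/\eps)/\log^2(2d)\big)$ rounds, provided that the number of agents is large enough in terms of $K$, $d$, and~$\eps$.
This holds even with identifiers, common coordinates, and unbounded memory and messages.
Agreeing on one coordinate at a time is thus nearly optimal, whereas algorithms that relay positions are known to reduce the diameter by a factor~$\eps$ in $O(K\log(1/\eps))$ rounds.
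For arbitrary~$d$, the optimal time for this reduction is $K\min\{K,d\}\log(1/\eps)$, up to factors polylogarithmic in $\min\{K,d\}$.

The proof bounds the speed at which the volume of the convex hull can decrease.
It combines the Knaster--Kuratowski--Mazurkiewicz lemma with Gaussian interpolation and the Borsuk--Ulam theorem.
\end{abstract}

\section{Introduction}

Agents that solve asymptotic consensus start from arbitrary positions in~$\IR^d$ and converge to a common point in the convex hull of these positions.
Robot gathering~\cite{AOSY99} and opinion dynamics~\cite{HK02} are typical instances.
The standard solutions are the \emph{convex combination algorithms}, in which an agent never leaves the convex hull of the agents it currently hears.

Charron-Bost, F\"ugger, and Nowak~\cite{CBFN16a,CBFN16b} showed that these algorithms can contract at a speed that is independent of the number of agents if their weights depend on the received positions.
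When all communication graphs are nonsplit, their MidPoint algorithm contracts by a factor $1/2$ per round in dimension one, and their Centroid algorithm by $d/(d+1)$ in dimension~$d$.
When only products of $K$ graphs are nonsplit, their amortization technique lets the agents relay positions for $K$ rounds before each move.
Applied to the Centroid algorithm, it gives a convergence time in $O(Kd\log(1/\eps))$.
F\"ugger and Nowak~\cite{FN18} then removed the factor~$d$: the amortized version of their MidExtremes algorithm reduces the Euclidean diameter by a factor~$\eps$ in $O(K\log(1/\eps))$ rounds.
The constant was improved by Aab, Melnyk, and Schmid~\cite{AMS26} with Melnyk's BallMidpoint algorithm~\cite{Mel26}.

An amortized algorithm, however, forms convex combinations only at the granularity of $K$ rounds.
Its agents jump to places that their current neighbors do not surround, and its messages may have to carry the positions of all agents.
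Whether anything can be gained by leaving the class of convex combination algorithms is a question that F\"ugger, Nowak, and Schwarz~\cite{FNS21} trace back to Dolev et al.~\cite{DLPSW86}.
They answered it in the negative for the model of all nonsplit graphs in dimension one.
By~\cite{FN18}, at most a constant factor in the time to reduce the diameter can be gained in that model, whatever the dimension.

In this article, we show that the answer changes when information needs several rounds to spread: the factor~$d$ is then inherent to convex combination algorithms.
Suppose that any $K\ge 2$ consecutive graphs have a nonsplit product, let $\mu=\min\{K,d\}$, and let $\eps\le1/8$.
Our main result is that, with sufficiently many agents, every convex combination algorithm has a worst-case convergence time in
$$
\Omega\left(\frac{K\mu}{\log^2(2\mu)}\,\log\frac1\eps\right).
$$
No assumption is made on how the weights are computed.
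The bound is not a transient effect of high dimension, since it holds with the dimension fixed and $\eps$ arbitrarily small.
Two simple algorithms match it up to a factor polylogarithmic in~$\mu$.
In particular, for $d\le K$, no use of the geometry of~$\IR^d$ is much faster than treating the components one after the other, and relaying positions speeds up the reduction of the diameter by a factor of almost~$d$.

Two limitations should be kept in mind.
The number of agents in our construction is very large and grows as $\eps$ decreases.
The theorem therefore concerns guarantees that are independent of the number of agents, and not the asymptotic rate of one fixed system.
Moreover, the nonsplit condition is imposed on consecutive graphs of the communication pattern.
It is weaker than the condition of~\cite{CBFN15}, which is imposed on all products of $K$ graphs from a given set.

We are not aware of an earlier lower bound in the literature on this problem that grows unboundedly with the dimension.
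The bounds of~\cite{FNS21} apply to all algorithms, but are one-dimensional.
Those of~\cite{AMS26} concern the value of a constant contraction rate, and rely on the symmetries of memoryless, anonymous, and coordinate-free rules.
Olshevsky and Tsitsiklis~\cite{OT11} proved a bound quadratic in the number of agents for smooth memoryless rules that compute the average on a line graph.

Our proof follows the volume of the convex hull of the agents.
Reaching precision~$\eps$ requires halving this volume about $d\log(1/\eps)$ times, and we show that in the long run an adversary need concede only $O(\log^2 d)$ halvings per $K$ rounds when $K$ is at least of order~$d$.
The tools are classical: the Knaster--Kuratowski--Mazurkiewicz (KKM) lemma~\cite{KKM29}, the rotation between two Gaussian vectors used by Maurey and Pisier~\cite{Pis86} to prove concentration of measure, and a topological choice of a test function in the manner of Hersch~\cite{Her70}.

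Section~\ref{sec:model} defines the model, and Section~\ref{sec:upper} gives the two algorithms.
In Section~\ref{sec:lower}, we state the lower bound, reduce it to a geometric game, and treat dimension one.
Section~\ref{sec:multi} analyzes the game in higher dimension and completes the proof.
Section~\ref{sec:conclusion} lists open questions.

\section{The Model}\label{sec:model}

We use the round-based model of~\cite{CBFN16b}, with a set $[n]=\{1,\dots,n\}$ of agents.
The communications of round~$t$ form a directed graph~$G_t$ on~$[n]$ with a self-loop at every node.
Agent~$p$ receives the states of the agents in its set $\In_p(t)$ of in-neighbors, and then updates its own state.
The sequence $(G_t)_{t\ge1}$ is the \emph{communication pattern}.

\subsection{Nonsplit Communication Patterns}

The \emph{product} $G\circ G'$ has an edge $(p,q)$ if $(p,r)$ is an edge of~$G$ and $(r,q)$ an edge of~$G'$ for some~$r$.
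A graph is \emph{nonsplit} if every two nodes share an in-neighbor.
We call a communication pattern \emph{$K$-nonsplit} if $G_{t+1}\circ\dots\circ G_{t+K}$ is nonsplit for every $t\ge0$.
Because of the self-loops, such a pattern is also $K'$-nonsplit for all $K'\ge K$.
For example, every pattern of rooted graphs is $(n-1)$-nonsplit~\cite{CBFN15}.
In a large network, $K$ may be far smaller than~$n$.
\emph{Macro-round}~$s$ consists of rounds $(s-1)K+1,\dots,sK$.

\subsection{Convex Combination Algorithms}

The state of agent~$p$ at the end of round~$t$ includes a \emph{position} $x_p(t)\in\IR^d$, with components $x_{p,k}(t)$.
An algorithm is a \emph{convex combination algorithm} if
\begin{equation}\label{eq:convex}
x_p(t)\in\hull\{x_q(t-1)\mid q\in\In_p(t)\}
\end{equation}
holds for all $p$ and~$t$, where $\hull$ denotes the convex hull.
Nothing else is required.
Agents may know $n$, $K$, and~$\eps$, have identifiers and a common coordinate system, and store and send any data in addition to their positions.

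By~\eqref{eq:convex}, the convex hulls of all positions at successive rounds are nested.
Asymptotic consensus is thus achieved if and only if their diameters tend to zero.

\subsection{Convergence Time}

We write $|\cdot|$ for the Euclidean norm, and we let
$$
\Delta(t)=\max_{p,q}|x_p(t)-x_q(t)|
\qquad\text{and}\qquad
\delta_k(t)=\max_{p,q}|x_{p,k}(t)-x_{q,k}(t)|\,.
$$
Fix an algorithm and the parameters $n$, $K$, and~$d$.
The \emph{convergence time} $T(\eps)$ is the least~$\tau$ such that $\Delta(t)\le\eps\Delta(0)$ for all $t\ge\tau$, all initial positions, and all $K$-nonsplit patterns.
The \emph{component-wise convergence time} $\Tc(\eps)$, which is the measure used in~\cite{CBFN16b}, is defined in the same way from the condition that $\delta_k(t)\le\eps\,\delta_k(0)$ for all $k\in[d]$.

\section{Two Convex Combination Algorithms}\label{sec:upper}

We begin with the upper bounds against which our main theorem is to be measured.
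Both algorithms are anonymous, use the value of~$K$ but not that of~$n$, and send one position together with at most two real numbers.

\subsection{A Component-Wise Algorithm}

The \emph{Sweep algorithm} (Algorithm~\ref{algo:sweep}) cycles through the components, as do Mendes and Herlihy~\cite{MH13}.
On the current component it runs the Amortized MidPoint algorithm~\cite{CBFN16a}, except that each agent keeps moving to the middle of its interval.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\REQUIRE
\STATE $k\gets 1+(s \bmod d)$; \ $m_p\gets x_{p,k}$; \ $M_p\gets x_{p,k}$
\ENSURE
\STATE send $(x_p,m_p,M_p)$ and receive $(x_q,m_q,M_q)$ from all $q\in\In_p(t)$
\STATE choose $a\in\In_p(t)$ with minimal $m_a$ and $b\in\In_p(t)$ with maximal $M_b$
\STATE $m_p\gets m_a$; \ $M_p\gets M_b$
\STATE $x_p\gets$ a point of the segment $[x_a,x_b]$ whose $k^{\text{th}}$ component is $(m_p+M_p)/2$
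\end{algorithmic}
\caption{Sweep algorithm for agent $p$}\label{algo:sweep}
\end{algorithm}

\begin{prop}\label{prop:sweep}
With $K$-nonsplit patterns, the Sweep algorithm satisfies $\Tc(\eps)\le Kd\,\lceil\log_2(1/\eps)\rceil$ and $T(\eps)\le Kd\,\lceil\log_2(\sqrt d/\eps)\rceil$ for every~$n$.
\end{prop}

\begin{proof}
The received values satisfy $x_{a,k}=\frac{m_a+M_a}2\le\frac{m_a+M_b}2\le\frac{m_b+M_b}2=x_{b,k}$, so the point in line~5 exists.
At the end of a macro-round, any two intervals $[m_p,M_p]$ and $[m_q,M_q]$ intersect, and hence $x_{p,k}-x_{q,k}\le(M_p-m_q)/2$.
Thus $\delta_k$ is at least halved, and by~\eqref{eq:convex} no other range increases.
The second bound follows from $\max_k\delta_k\le\Delta\le\sqrt d\,\max_k\delta_k$.
\end{proof}

\subsection{A Coordinate-Free Algorithm}

The center of the smallest ball enclosing a finite set is the mean of a distribution of maximal variance on this set.
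The \emph{Variance algorithm} (Algorithm~\ref{algo:var}) carries the variance along from round to round.
For $K=1$ it is the BallMidpoint algorithm~\cite{Mel26,AMS26}.
It needs a common Euclidean norm, but no common axes.

\begin{algorithm}[ht]
\small
\begin{algorithmic}[1]
\REQUIRE
\STATE $v_p\gets0$
\ENSURE
\STATE send $(x_p,v_p)$ and receive $(x_q,v_q)$ from all $q\in\In_p(t)$
\STATE choose convex weights $(w_q)_{q\in\In_p(t)}$ that maximize $\varphi(w)=\sum_q w_q(v_q+|x_q|^2)-\big|\sum_q w_qx_q\big|^2$
\STATE $x_p\gets\sum_q w_qx_q$; \ $v_p\gets\varphi(w)$
\end{algorithmic}
\caption{Variance algorithm for agent $p$}\label{algo:var}
\end{algorithm}

\begin{prop}\label{prop:var}
With $K$-nonsplit patterns, the Variance algorithm satisfies $T(\eps)\le K\lceil(4K+2)\ln(1/\eps)\rceil$ for every $n$ and~$d$.
\end{prop}

\begin{proof}
Let $(x_p',v_p')$ be the new values of~$p$ in some round.
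The derivative of~$\varphi$ at its maximizer, towards the weight vector concentrated on~$q$, is nonpositive.
This reads $|x'_p-x_q|^2\le v'_p-v_q$.
Summing along a path through the $K$ graphs of a macro-round and using the Cauchy--Schwarz inequality, we find that $p$ ends within distance $\sqrt{Kv_p}$ of the starting position of each of its in-neighbors in the product graph.
As this graph is nonsplit, the final values satisfy $|x_p-x_q|^2\le2K(v_p+v_q)$.

By induction, $x_p$ and $v_p$ are the mean and the total variance of a distribution on the positions at the start of the macro-round.
Let $\Delta$ be the diameter of these positions.
Independent samples from the distributions of $p$ and~$q$ have mean squared distance $|x_p-x_q|^2+v_p+v_q\le\Delta^2$.
Hence $|x_p-x_q|^2\le\big(1-\frac1{2K+1}\big)\Delta^2$.
\end{proof}

\section{The Lower Bound}\label{sec:lower}

We now state our main result.
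Its proof is completed in Section~\ref{sec:proof}.

\begin{thm}\label{thm:main}
There is an absolute constant $c>0$ with the following property.
Let $K\ge2$, $d\ge1$, $0<\eps\le1/8$, and $\mu=\min\{K,d\}$.
There exists $n_0=n_0(K,d,\eps)$ such that, with $n\ge n_0$ agents and $K$-nonsplit patterns, every convex combination algorithm in~$\IR^d$ satisfies
$$
\min\{T(\eps),\Tc(\eps)\}\ \ge\ c\,\frac{K\mu}{\ln^2(2\mu)}\,\ln\frac1\eps\,.
$$
This remains true if all communication graphs are required to be strongly connected.
\end{thm}

Together with Propositions~\ref{prop:sweep} and~\ref{prop:var}, it gives the following.

\begin{cor}\label{cor:tight}
Let $K\ge2$ and $0<\eps\le1/8$.
For convex combination algorithms and $K$-nonsplit patterns, the best bound on $T(\eps)$ that is valid for all~$n$ lies between
$$
\Omega\left(\frac{K\mu}{\log^2(2\mu)}\log\frac1\eps\right)
\qquad\text{and}\qquad
O\left(K\mu\log\frac\mu\eps\right).
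$$
If $d\le K$, the bound on $\Tc(\eps)$ of the Sweep algorithm is optimal in the same sense up to a factor $O(\log^2(2d))$.
\end{cor}

In contrast, the amortized MidExtremes algorithm~\cite{FN18} has $T(\eps)=O(K\log(1/\eps))$ for all $n$ and~$d$.
Condition~\eqref{eq:convex} thus costs a factor $\Omega(\mu/\log^2(2\mu))$ at every precision.

\subsection{The Merging Game}\label{sec:game}

We first replace algorithms by a game that involves only points.
Its parameters are a dimension~$d$ and a length $\ell\ge1$.
A \emph{state} is a finite family $(y_i)_{i\in I}$ of points of~$\IR^d$, and the initial state consists of the vertices of $[-1,1]^d$.

In a \emph{step}, our opponent chooses a point $y_A\in\hull\{y_i\mid i\in A\}$ for every nonempty $A\subseteq I$ with $|A|\le d+1$.
The family $(y_A)$ is the new state, and we call $A$ a \emph{child} of each of its elements.
A \emph{block} consists of $\ell$ steps followed by a \emph{selection}.
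The indices of the state at the start of the block are its \emph{sources}.
In the selection, we choose one source and delete from the current state all indices that do not descend from it.
Our aim is to keep the state large.

\begin{lem}\label{lem:simulation}
For all $d,\ell,b\ge1$ and $\xi>0$, there exists $n_0$ with the following property.
Consider any selection strategy and any convex combination algorithm with $n\ge n_0$ agents.
Then there are a play of $b$ blocks that follows the strategy, and an execution of the algorithm, such that:
\begin{enumerate}[(i)]
\item the set of initial positions is $\{-1,1\}^d$;
\item the pattern is $2\ell$-nonsplit and its graphs are strongly connected;
\item every point of the final state is within distance~$\xi$ of the position of some agent at round~$b\ell$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $\tau=b\ell$ and $\eta=\xi/\tau$.
No state of the play has more than $N=2^{d(d+1)^\tau}$ indices, and all its points lie in $[-1,1]^d$.
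Partition this cube into $M$ cells of diameter at most~$\eta$.
Set $\nu_t=(2NM)^{\tau-t}$ and $n_0=2^d\nu_0$.

Round~$t$ simulates step~$t$.
After it, we maintain disjoint groups of agents, one for each index~$i$ of the state, such that group~$i$ has $\nu_t$ members and all of them are within distance $t\eta$ of~$y_i$.
For $t=0$, we place the groups at the vertices of the cube, and the remaining agents at any vertex.

To construct $G_{t+1}$, pick a \emph{speaker} in each group.
From the $\nu_t-1\ge NM\nu_{t+1}$ other members of each group, form $N$ disjoint teams of $M\nu_{t+1}$ agents.
Assign to each new index~$A$ a team of its own, taken from the group of some $i\in A$.
The members of this team hear themselves and the speakers of the groups in~$A$, and nobody else.
All agents outside the assigned teams, including the speakers, hear everybody.

By~\eqref{eq:convex}, each member of the team of~$A$ is now within distance $t\eta$ of a point of $\hull\{y_i\mid i\in A\}$.
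For at least $\nu_{t+1}$ members, these points lie in the same cell.
We let $\nu_{t+1}$ such members form group~$A$, and we take one of their points as the opponent's choice~$y_A$.
This restores the invariant.
At the end of a block, we select as the strategy prescribes and dissolve the groups of the deleted indices.
After round~$\tau$, all graphs are complete.
Properties (i) and~(iii) follow.

Up to round~$\tau$, every speaker hears everybody and everybody hears a speaker, so the graphs are strongly connected.
Now consider a block, and let $p$ be the speaker of the selected source in its first round.
By induction on the steps, there is a path through the graphs of the block from~$p$ to every agent whose group survives the selection.
All other agents hear~$p$ in the next round.
Hence $p$ is an in-neighbor of every agent in the product of these $\ell+1$ graphs.
Any $2\ell$ consecutive rounds contain either a complete graph, or a block and the round after it.
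This proves~(ii).
\end{proof}

Within a block, let $Y_s(j)$ be the convex hull of the points whose indices descend from source~$s$ after $j$ steps.
Since $y_{\{i\}}=y_i$, we have $Y_s(j)\subseteq Y_s(j+1)$.
Selecting~$s$ leaves a state with convex hull $Y_s(\ell)$.
The next lemma is all that we shall use about the opponent's moves.

\begin{lem}\label{lem:cover}
Let $S$ be a nonempty set of sources and let $0\le j<\ell$.
\begin{enumerate}[(i)]
\item The convex hull of $\bigcup_{s\in S}Y_s(j)$ is contained in $\bigcup_{s\in S}Y_s(j+1)$.
\item A convex set that meets $Y_s(j)$ for every $s\in S$ also meets $\bigcap_{s\in S}Y_s(j+1)$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) Let $y$ be a point of the convex hull.
By Carath\'eodory's theorem, $y\in\hull\{y_i\mid i\in J\}$ for a set~$J$ of at most $d+1$ indices, each of which descends from a source in~$S$.
Let $\Sigma$ be the simplex of convex weights on~$J$.
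For each nonempty $A\subseteq J$, fix weights in~$\Sigma$ that are supported on~$A$ and represent~$y_A$.
Map the barycenter of face~$A$ to these weights, and extend the map affinely on the simplices of the barycentric subdivision.
This continuous map sends each face of~$\Sigma$ into itself, and so it is onto, by a standard consequence of Brouwer's theorem.
Hence $y\in\hull\{y_{A_1},\dots,y_{A_k}\}$ for a chain $A_1\subset\dots\subset A_k$.
All these sets are children of any $i\in A_1$, so they descend from a common source in~$S$.

(ii) Choose points $z_s\in Y_s(j)$ in the given convex set.
In the simplex of convex weights $(\beta_s)_{s\in S}$, let $C_s$ be the closed set on which $\sum_{s'}\beta_{s'}z_{s'}\in Y_s(j+1)$.
By~(i), the face spanned by any nonempty $S'\subseteq S$ is covered by the sets $C_s$ with $s\in S'$.
The KKM lemma~\cite{KKM29} states that closed sets with this property have a common point.
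\end{proof}

\subsection{The Case of Dimension One}\label{sec:one}

If $d=1$, apply Lemma~\ref{lem:cover}(i) to a leftmost and a rightmost source.
Their two intervals $Y_s(\ell)$ cover the convex hull of all sources, and we select the longer one.
After $b$ blocks, the state thus has diameter at least $2\cdot2^{-b}$.
This is the halving bound of~\cite{FNS21} in the language of our game.

In dimension~$d$, the same argument retains a fraction $1/(d+1)$ of the volume of a simplex.
But the retained set need not be a simplex, and passing to an inscribed simplex may cost a factor $d^{\Theta(d)}$ in volume.
We can afford such a loss only once in about $d/\log d$ blocks.

\section{The Multi-Dimensional Case}\label{sec:multi}

In Sections~\ref{sec:potential} to~\ref{sec:volume}, we consider the game in dimension~$d$ with $\ell\ge d+2$, and we set
$$
r=\sqrt{2\ln(8d)}\ge2\,,\qquad \lambda=125r^2=250\ln(8d)\,,\qquad \rho=2^{-13}d^{-6}\,.
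$$

The plan is as follows.
We measure a convex set by its mean squared distance to a Gaussian point.
We show that a suitable selection increases this potential by at most~$\lambda$, whatever the shape of the set, whereas shrinking the cube to a point increases it by an amount of order~$d$.
This does not yet prevent the set from becoming extremely flat in a few directions.
We therefore stretch the flat directions after each block.
Each stretched direction costs a factor polynomial in~$d$ in volume, but it lowers the potential by a constant.
On average, only $O(\log d)$ directions per block can thus need stretching.

\subsection{A Gaussian Potential}\label{sec:potential}

Let $Y$ be a nonempty compact convex subset of a Euclidean space, and let $X$ be a standard Gaussian vector of that space.
We define
$$
H(Y)=\IE\,\dist(X,Y)^2 \qquad\text{and}\qquad R(Y)=\max_{y\in Y}|y|\,.
$$
The potential~$H$ is nonincreasing with respect to inclusion and additive on orthogonal products.
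Since $\dist(x,[-1,1])\le x^2/4$ for real~$x$, we have
\begin{equation}\label{eq:cube}
H([-1,1]^j)\le 3j/16\,.
\end{equation}
If the space has dimension~$k$ and $Y$ lies in a ball with center~$y$ and radius~$a$, then $|X-y|\le\dist(X,Y)+a$ and $\IE|X-y|^2\ge k$.
Hence
\begin{equation}\label{eq:small}
\sqrt{H(Y)}\ge\sqrt k-a\,.
\end{equation}

The \emph{width} of~$Y$ is the least length of its orthogonal projection on a line.
By John's theorem~\cite{Joh48}, a convex body in~$\IR^d$ lies between an ellipsoid and its concentric dilate by the factor~$d$.
So a body of width~$\omega$ contains a ball of radius $\omega/(2d)$.

We use three standard facts about a $1$-Lipschitz function~$f$:
\begin{align}
&\IP\big(f(X)\le\IE f(X)-u\big)\le e^{-u^2/2}\quad\text{for all }u\ge0\,,\label{eq:conc}\\
&\Var f(X)\le1\,,\label{eq:poincare}\\
&\IE f(X)^2\le1/2\quad\text{if }\ \IE f(X)=0\ \text{ and }\ \IE[f(X)X]=0\,.\label{eq:poincare2}
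\end{align}
The first is Gaussian concentration~\cite{Led01}.
The other two follow from the identity $\IE|\nabla f(X)|^2=\sum_k k\,\IE f_k(X)^2$, where $f_k$ is the part of degree~$k$ in the Hermite expansion of~$f$; see~\cite{Bog98}.

Let $P$ be the nearest-point projection onto~$Y$.
The \emph{excess} of a point $w\in Y$ at~$x$ is
$$
g_w(x)=|x-w|^2-\dist(x,Y)^2\,.
$$
It is convex in~$w$, and it varies slowly in~$x$ wherever it is small.

\begin{lem}\label{lem:excess}
For all $w\in Y$ and all vectors $x$ and~$h$,
$$
|Px-w|^2\le g_w(x)
\qquad\text{and}\qquad
g_w(x+h)\le g_w(x)+2\langle Px-w,h\rangle+|h|^2\,.
$$
Consequently, $\sqrt{g_w+a}$ is $1$-Lipschitz for every constant $a\ge0$.
\end{lem}

\begin{proof}
The first inequality is equivalent to $\langle x-Px,w-Px\rangle\le0$, which characterizes the projection.
The second holds because $\dist(\cdot,Y)^2$ is convex with gradient $2(x-Px)$ at~$x$.
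Together they give $g_w(x+h)+a\le\big(\sqrt{g_w(x)+a}+|h|\big)^2$.
\end{proof}

\subsection{Selecting a Source}\label{sec:select}

We fix a block, the opponent's moves in it, and a nonempty compact convex subset~$Y$ of the convex hull of its sources.
Excesses are taken with respect to~$Y$.
We first find a single source that offers a point of small excess for most~$x$.

\begin{lem}\label{lem:spread}
There is a source~$s$ such that, with probability at least $3/4$,
$$
|X|\le4\sqrt d
\qquad\text{and}\qquad
\dist\big(X,\,Y\cap Y_s(d+1)\big)^2\le\dist(X,Y)^2+100r^2\,.
$$
\end{lem}

\begin{proof}
For $0\le j\le d$ and $x\in\IR^d$, let $a_j=100r^2j/d$, and let $S_j(x)$ be the set of sources~$s$ for which $Y_s(j+1)$ meets the convex set $\{w\in Y\mid g_w(x)\le a_j\}$.
By Lemma~\ref{lem:cover}(i), the point $Px$ lies in some $Y_s(1)$, so $S_0(x)$ is nonempty.

For $j<d$, let $w_j(x)$ be the point nearest to~$x$ in
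$$
Y\cap\bigcap_{s\in S_j(x)}Y_s(j+2)\,,
$$
where this set is~$Y$ if $S_j(x)$ is empty.
By Lemma~\ref{lem:cover}(ii), this point exists and its excess at~$x$ is at most~$a_j$.
Lemma~\ref{lem:excess} then shows that $u_j(x)=Px-w_j(x)$ has norm at most~$10r$.
These functions are measurable, since $S_j$ takes finitely many values, each on a Borel set.
The essential point is that $w_j(x)$ depends on~$x$ only, and serves all sources of $S_j(x)$ at once.

We now use the rotation of Maurey and Pisier~\cite{Pis86}.
Let $X'$ be an independent copy of~$X$, let $\theta=\pi/(2d)$, and let
$$
X_j=\cos(j\theta)X'+\sin(j\theta)X\,,\qquad V_j=-\sin(j\theta)X'+\cos(j\theta)X\,.
$$
Then $X_0=X'$ and $X_d=X$.
For each~$j$, the vectors $X_j$ and~$V_j$ are independent standard Gaussians, and $|X_j|^2+|V_j|^2=|X|^2+|X'|^2$.
Consider the event that
\begin{equation}\label{eq:event}
|X|^2+|X'|^2\le16d
\qquad\text{and}\qquad
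\langle u_j(X_j),V_j\rangle\le10r^2\quad\text{for all }0\le j<d\,.
\end{equation}
The first condition fails with probability at most $1/8$, by Markov's inequality.
Given~$X_j$, the $j^{\text{th}}$ inner product is a centered Gaussian with standard deviation at most~$10r$.
It exceeds $10r^2$ with probability at most $e^{-r^2/2}=1/(8d)$.
So \eqref{eq:event} has probability at least~$3/4$.

Assume~\eqref{eq:event}.
The increment $h=X_{j+1}-X_j=\sin\theta\,V_j-(1-\cos\theta)X_j$ satisfies $|h|^2\le(2-2\cos\theta)\cdot16d\le16d\theta^2$.
For $w=w_j(X_j)$, Lemma~\ref{lem:excess} gives
$$
g_w(X_{j+1})\le a_j+20r^2\theta+40r\sqrt d\,\theta^2+16d\theta^2
\le a_j+\frac{10\pi r^2+10\pi^2r+4\pi^2}{d}\le a_{j+1}\,,
$$
where the last step uses $r\ge2$.
As $w$ lies in $Y\cap Y_s(j+2)$ for every $s\in S_j(X_j)$, we obtain $S_j(X_j)\subseteq S_{j+1}(X_{j+1})$.
Hence $S_0(X')\subseteq S_d(X)$.

Fix a value of~$X'$ for which \eqref{eq:event} has conditional probability at least~$3/4$.
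Since $X$ is independent of~$X'$, every $s\in S_0(X')$ has the required property.
\end{proof}

The set found in this way may have an empty interior.
One more step of the game remedies this.

\begin{lem}\label{lem:block}
There is a source~$s'$ such that $Z=Y\cap Y_{s'}(\ell)$ is nonempty and $H(Z)\le H(Y)+\lambda$.
If $Y$ has width at least $1/16$ and $R(Y)\le4\sqrt d$, then $s'$ can be chosen such that, in addition, $Z$ contains a ball of radius~$\rho$.
\end{lem}

\begin{proof}
For a nonempty compact convex $Z\subseteq Y$, the function $f_Z=\min_{w\in Z}\sqrt{g_w}$ is $1$-Lipschitz by Lemma~\ref{lem:excess}, and $\IE f_Z(X)^2=H(Z)-H(Y)$.
Suppose that
\begin{equation}\label{eq:often}
\IP\big(f_Z(X)^2\le100r^2+1\big)\ge\frac1{4d}\,.
\end{equation}
Since $1/(4d)>e^{-r^2/2}$, inequality~\eqref{eq:conc} gives $\IE f_Z(X)\le\sqrt{100r^2+1}+r\le11.1\,r$.
By~\eqref{eq:poincare}, it follows that $H(Z)-H(Y)\le125r^2=\lambda$.
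The source~$s$ of Lemma~\ref{lem:spread} satisfies~\eqref{eq:often}, which proves the first claim.

Under the additional assumptions, $Y$ contains a ball of radius $1/(32d)$.
It thus contains a cross-polytope with $2d$ vertices, which in turn contains a cube of side $1/(16d^2)$.
Each of these vertices lies in a set $Y_{s'}(1)$.
Let $S$ consist of~$s$ and one such source per vertex.
Let $U$ be uniform in the cube and independent of~$X$, let $w(X)$ be the point of $Y\cap Y_s(d+1)$ nearest to~$X$, and let
$$
W=(1-\kappa)\,w(X)+\kappa\,U\,,\qquad\text{with }\kappa=\frac1{64d}\,.
$$
Then $W\in Y$, and Lemma~\ref{lem:cover}(i) shows that $W\in\bigcup_{s'\in S}Y_{s'}(d+2)$.
On the event of Lemma~\ref{lem:spread}, convexity of the excess gives
$$
g_W(X)\le100r^2+\kappa|X-U|^2\le100r^2+1\,.
$$
As $|S|\le2d+1$, there is some $s'\in S$ such that, with probability at least $\frac{3}{4(2d+1)}\ge\frac1{4d}$, this event occurs and $W$ lies in $Z=Y\cap Y_{s'}(\ell)$.
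This set~$Z$ satisfies~\eqref{eq:often}.

Finally, given~$X$, the point~$W$ is uniform in a cube of side $\sigma=2^{-10}d^{-3}$.
A unit vector~$e$ has a component of absolute value at least $1/\sqrt d$ along one of the axes of this cube, so the density of $\langle e,W\rangle$ is at most $\sqrt d/\sigma$.
Since $\IP(W\in Z)\ge1/(4d)$, the width of~$Z$ is at least $\sigma/(4d^{3/2})$.
Hence $Z$ contains a ball of radius $\sigma/(8d^{5/2})\ge\rho$.
\end{proof}

\subsection{Restoring the Width}\label{sec:restore}

Projecting away a flat direction lowers the potential by almost~$1$.
To stretch this direction, we need a hyperplane section of the set rather than its projection.
The next lemma shows that some section gives back only half of the gain.

\begin{lem}\label{lem:section}
Let $E$ be an affine space of dimension $k+1$, let $C\subseteq E$ be nonempty, compact, and convex, and let $\pi$ be an affine map from~$E$ to a Euclidean space of dimension $k\ge0$.
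Then there is a hyperplane~$E'$ of~$E$ that meets~$C$ and satisfies
$$
H\big(\pi(C\cap E')\big)\le H\big(\pi(C)\big)+\frac12\,.
$$
\end{lem}

\begin{proof}
The case $k=0$ is trivial, so let $k\ge1$.
The real affine functions on~$E$ form a vector space of dimension $k+2$.
Let $\mathcal S$ be its unit sphere for some Euclidean norm.
Fix an integer $N\ge1$, and define for $\psi\in\mathcal S$
$$
F_{N,\psi}(x)=\min_{y\in C}\Big(|x-\pi y|^2+N\psi(y)^2\Big)-\dist\big(x,\pi(C)\big)^2\,.
$$
This function is continuous in $(\psi,x)$ and bounded by $N\max_C\psi^2$.
By Lemma~\ref{lem:excess} for the set $\pi(C)$, its square root is a minimum of $1$-Lipschitz functions of~$x$, and so it is $1$-Lipschitz.

If $y$ is a minimizer, then $(\pi y,\sqrt N\psi(y))$ is the projection of $(x,0)$ onto the convex set $\{(\pi z,\sqrt N\psi(z))\mid z\in C\}$.
The value $t_\psi(x)=\psi(y)$ is therefore the same for all minimizers, and by compactness it is continuous in $(\psi,x)$.
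If $t_\psi(x)=0$, the inequality that characterizes this projection reduces to $\langle x-\pi y,\pi z-\pi y\rangle\le0$ for all $z\in C$.
Then $\pi y$ is the point of $\pi(C)$ nearest to~$x$, and $F_{N,\psi}(x)=0$.
It follows that
$$
f_\psi(x)=\sign\big(t_\psi(x)\big)\sqrt{F_{N,\psi}(x)}
$$
is continuous in $(\psi,x)$.
It is $1$-Lipschitz in~$x$, because its absolute value is, and because it has a zero on every segment on which it changes sign.
Moreover, $f_{-\psi}=-f_\psi$.

The map $\psi\mapsto\big(\IE f_\psi(X),\IE[f_\psi(X)X]\big)$ is thus a continuous odd map from the $(k+1)$-dimensional sphere~$\mathcal S$ to a vector space of dimension $k+1$.
By the Borsuk--Ulam theorem~\cite{Mat03}, such a map has a zero~$\psi_N$.
Inequality~\eqref{eq:poincare2} now gives $\IE F_{N,\psi_N}(X)\le1/2$.

Let $N$ tend to infinity along a subsequence on which $\psi_N$ converges to some $\psi\in\mathcal S$, and let $E'=\{y\in E\mid\psi(y)=0\}$.
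By Fatou's lemma, $F=\liminf F_{N,\psi_N}$ satisfies $\IE F(X)\le1/2$.
Consider any~$x$ with $F(x)<\infty$.
Along a further subsequence that realizes this lower limit, minimizers converge to a point $y\in C$ with
$$
\psi(y)=0\qquad\text{and}\qquad|x-\pi y|^2\le\dist\big(x,\pi(C)\big)^2+F(x)\,.
$$
So $E'$ meets~$C$, and it is a hyperplane because $\psi\ne0$.
Taking expectations concludes the proof.
\end{proof}

\begin{lem}\label{lem:repair}
Let $Z\subseteq\IR^d$ be a compact convex set that contains a ball of radius~$\rho$.
There are an integer $j\ge0$, an affine bijection~$\Phi$ of~$\IR^d$, and a compact convex set $Y'\subseteq\Phi(Z)$ of width at least $1/16$ such that
$$
H(Y')\le H(Z)-\frac j4\,,\qquad R(Y')^2\le R(Z)^2+j\,,\qquad|\det\Phi|\le3\left(\frac{2d^2}\rho\right)^{j}.
$$
\end{lem}

\begin{proof}
We construct affine subspaces~$E_i$ that meet~$Z$ and linear subspaces~$L_i$, both of dimension $d-i$, starting with $E_0=L_0=\IR^d$.
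Let $\pi_i$ be the orthogonal projection onto~$L_i$, and let $Q_i=\pi_i(Z\cap E_i)$.
The potential and the width of~$Q_i$ are taken in~$L_i$.

Suppose that $i<d$ and that the projection~$I$ of~$Q_i$ on some line of~$L_i$ through the origin has length less than $1/16$.
Let $L_{i+1}$ be the orthogonal complement of this line in~$L_i$.
We have $Q_i\subseteq\pi_{i+1}(Q_i)\times I$, and \eqref{eq:small} gives $H(I)\ge(31/32)^2\ge15/16$.
Hence
$$
H\big(\pi_{i+1}(Z\cap E_i)\big)\le H(Q_i)-\frac{15}{16}\,.
$$
Lemma~\ref{lem:section}, applied to $Z\cap E_i$ and $\pi_{i+1}$, yields a hyperplane $E_{i+1}$ of~$E_i$ with $H(Q_{i+1})\le H(Q_i)-7/16$.

The construction stops at an index~$j$ such that $j=d$ or $Q_j$ has width at least $1/16$.
Choose an orthonormal basis of~$L_j^\perp$, and let
$$
Y'=Q_j\times[-1,1]^j\ \subseteq\ L_j\oplus L_j^\perp=\IR^d\,.
$$
This set has width at least $1/16$ and satisfies the bound on $R(Y')$.
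By~\eqref{eq:cube}, its potential is at most $H(Z)-7j/16+3j/16=H(Z)-j/4$.

It remains to define~$\Phi$.
Since $Q_j$ has a nonempty interior in~$L_j$ and the dimensions of $E_j$ and~$L_j$ agree, $\pi_j$ maps $E_j$ bijectively onto~$L_j$.
Let $\iota\colon L_j\to E_j$ be the inverse map, and let $o$ be the center of the given ball.
For $q\in L_j$ and $v\in L_j^\perp$, set
$$
\Psi(q+v)=\frac d{d+1}\,\iota(q)+\frac1{d+1}\left(o+\frac{\rho}{\sqrt d}\,v\right).
$$
By convexity of~$Z$, we have $\Psi(Y')\subseteq Z$.
As $\iota(q)-q\in L_j^\perp$, the linear part of~$\Psi$ is block triangular, with determinant
$$
\left(\frac d{d+1}\right)^{d-j}\left(\frac{\rho}{(d+1)\sqrt d}\right)^{j}\ \ge\ \frac13\left(\frac\rho{2d^2}\right)^{j}.
$$
We take $\Phi=\Psi^{-1}$.
\end{proof}

\subsection{The Loss of Volume}\label{sec:volume}

We can now follow the game over many blocks.

\begin{prop}\label{prop:epoch}
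Assume that $\ell\ge d+2$ and that $B=\lfloor d/(4\lambda)\rfloor$ is positive.
\begin{enumerate}[(i)]
\item From the initial state, we can ensure a diameter of at least $\sqrt d/3$ after $B$ blocks.
\item From any state whose convex hull contains a parallelepiped of volume $\gamma>0$, we can ensure that the convex hull contains a parallelepiped of volume at least $(4d)^{-18d}\gamma$ after $B$ further blocks.
\end{enumerate}
\end{prop}

\begin{proof}
(i) Start with $Y=[-1,1]^d$.
In each block, select the source given by the first part of Lemma~\ref{lem:block} and replace $Y$ by~$Z$.
The set~$Y$ stays inside the convex hull of the state, and in the end $H(Y)\le3d/16+B\lambda\le7d/16$.
By~\eqref{eq:small}, we get $\diam Y\ge(1-\sqrt7/4)\sqrt d\ge\sqrt d/3$.

(ii) The rules of the game are invariant under affine bijections, so we may change coordinates between blocks.
First choose coordinates in which the parallelepiped is $Y=[-1,1]^d$.
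In each block, select the source given by the second part of Lemma~\ref{lem:block}.
Then apply Lemma~\ref{lem:repair} to~$Z$, change coordinates by~$\Phi$, and replace $Y$ by~$Y'$.

Let $J$ be the sum of the integers~$j$ obtained so far.
After each of the $B$ blocks, $Y$ lies in the convex hull of the state, has width at least $1/16$, and satisfies
$$
0\le H(Y)\le\frac{3d}{16}+B\lambda-\frac J4\le\frac{7d}{16}-\frac J4
\qquad\text{and}\qquad R(Y)^2\le d+J\,.
$$
Thus $J\le2d$ and $R(Y)^2\le3d$, so the assumptions of Lemma~\ref{lem:block} hold again for the next block.

The determinants of the $B$ maps~$\Phi$ have a product of absolute value at most
$$
3^B(2^{14}d^8)^{2d}\le(3\cdot2^{28}d^{16})^d\,.
$$
The final set~$Y$ contains a cube of side $1/(16d^2)$, whereas the initial cube had side~$2$.
In the original coordinates, the final cube is therefore a parallelepiped of volume at least $(3\cdot2^{33}d^{18})^{-d}\gamma\ge(4d)^{-18d}\gamma$.
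\end{proof}

\subsection{Proof of the Lower Bound}\label{sec:proof}

We now prove Theorem~\ref{thm:main}.
Let $\ell=\lfloor K/2\rfloor\ge K/3$.
We play the game in a dimension $d_0\le d$, and we set the other components of all positions to zero.

Suppose that some strategy ensures, after $b$ blocks, a diameter of at least a fixed number $\Delta^*>2\eps\sqrt{d_0}$.
Apply Lemma~\ref{lem:simulation} with $2\xi<\Delta^*-2\eps\sqrt{d_0}$.
For all large enough~$n$ and every convex combination algorithm, we obtain an execution with a $K$-nonsplit pattern of strongly connected graphs in which
$$
\Delta(b\ell)>2\eps\sqrt{d_0}=\eps\Delta(0)\,.
$$
Then also $\delta_k(b\ell)>2\eps=\eps\,\delta_k(0)$ for some $k\le d_0$.
Hence both $T(\eps)$ and $\Tc(\eps)$ exceed $bK/3$.
It remains to find such a strategy with $b=\Omega\big(\mu\ln(1/\eps)/\ln^2(2\mu)\big)$.
Let $\mu_0$ be a sufficiently large absolute constant.
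There are two cases.

\begin{enumerate}
\item If $\mu<\mu_0$, we take $d_0=1$ and the strategy of Section~\ref{sec:one}, with $b=\lceil\log_2(1/\eps)\rceil-1\ge\frac23\log_2(1/\eps)$.

\item If $\mu\ge\mu_0$, we take $d_0=\min\{d,\ell-2\}$, so that $\mu/3\le d_0\le\mu$.
The integer~$B$ of Proposition~\ref{prop:epoch} in dimension~$d_0$ is then positive, and hence $B\ge d_0/(2000\ln(8d_0))$.
Let
$$
a=\frac{\ln(1/\eps)}{19\ln(4d_0)}\,.
$$
If $a<1$, we use part~(i) of the proposition with $b=B$.
This suffices since $\sqrt{d_0}/3>2\eps\sqrt{d_0}$.

If $a\ge1$, we use part~(ii) $i=\lfloor a\rfloor$ times in a row, with $b=iB$.
The convex hull of the final state has volume at least $\big(2(4d_0)^{-18i}\big)^{d_0}$.
So one side of its bounding box, and thus its diameter, is at least
$$
2(4d_0)^{-18i}>2\sqrt{d_0}\,(4d_0)^{-19i}\ge2\eps\sqrt{d_0}\,.
$$
In both subcases, $b\ge aB/2=\Omega\big(\mu\ln(1/\eps)/\ln^2(2\mu)\big)$.
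\end{enumerate}
This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Conclusion}\label{sec:conclusion}

For $K$-nonsplit patterns and arbitrarily many agents, we have shown that the optimal convergence time of convex combination algorithms is $K\min\{K,d\}\log(1/\eps)$, up to factors polylogarithmic in $\min\{K,d\}$.
When $d\le K$, these algorithms pay for almost every dimension at every scale of precision, however much the agents compute and communicate.
Algorithms that relay positions avoid this cost.

Three questions remain open.
The first is whether the logarithmic factors can be removed, and in particular whether the Sweep algorithm is optimal up to a constant factor when $d\le K$.
The second is how many agents the lower bound needs: our construction uses a number that is doubly exponential in the length of the execution, so it does not settle the optimal time as a function of~$n$ in rooted networks.
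The third is whether the same dependence on~$d$ can be forced within a $K$-nonsplit network model in the sense of~\cite{CBFN15}.

\end{document}
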